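\documentclass[12pt,reqno]{amsart}
\usepackage{fullpage,amsfonts,amssymb,times}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\code}[1]{\langle #1\rangle}

\begin{document}

\title{Aperiodicity and undecidability of hidden independence in Markov sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The latent independent weight of a random binary string is the largest weight that a product of Bernoulli distributions can have as a mixture component of its law. For a Markov source with positive transition probabilities, this weight is of order $\Lambda^n$ after $n$ steps. We prove that no algorithm decides whether $\Lambda$ reaches a given rational threshold, even for sources arbitrarily close to fair coin tossing. Here the source emits blocks of bits, the block length is part of the input, and the transition probabilities are rational linear combinations of numbers $e^\gamma$ with $\gamma\in\mathbb Q(\sqrt2)$. We also compute $\Lambda$ on an open set of binary sources of order three. For almost all of these, it is attained by a Sturmian sequence of Bernoulli parameters and by no periodic one. For binary Markov networks with positive rational factors, we give an exact formula for the weight on trees and a fully polynomial approximation scheme for fixed treewidth, and show that exact computation is NP-hard for treewidth three.
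\end{abstract}

\section{Introduction}

Give each word $w$ of four bits an energy $g(w)$ that depends only on its number $|w|$ of ones:
\begin{equation}\label{eq:example}
\begin{array}{c|ccccc}
|w|&0&1&2&3&4\\\hline
g(w)&0&0.0005&0.006&\rho+0.0005&\rho
\end{array}
\qquad\text{where }\rho=0.002\,(\sqrt5-2).
\end{equation}
Draw $x\in\{0,1\}^d$ with probability $P_d(x)\propto\exp\sum_t g(x_tx_{t+1}x_{t+2}x_{t+3})$. This Markov network is homogeneous, has short memory, and is locally very close to a fair coin. One would expect its heaviest independent component to consist of nearly identical coins, or at worst of a short repeating pattern of coins.

It does not. There are constants $c,\Lambda>0$ and distributions $R_d$ such that
\[P_d=c\Lambda^d\cdot Be(q_1)\otimes\cdots\otimes Be(q_d)+(1-c\Lambda^d)\cdot R_d,\]
where $q_i$ takes two values, $\mathsf a\approx0.4995$ and $\mathsf b\approx0.5005$, in the Fibonacci pattern
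\[\mathsf{a\,b\,a\,b\,b\,a\,b\,a\,b\,b\,a\,b\,b}\cdots.\]
The weight $c\Lambda^d$ is optimal up to a constant factor, and every periodic sequence of coins has an exponentially smaller weight.

The largest weight of an independent component of a distribution $P$ is the \emph{latent independent weight} $\lambda(P)$ of Pearson and Lladser~\cite{PL}. They motivated it with small Bayesian and Markov networks, but their algorithm works on the full table of $2^d$ probabilities and reaches about $d=6$. This leaves a natural question: \emph{can the independence hidden in a large graphical model be determined from its local factors?}

We study this question for Markov sources, where the quantity to determine is the exponential rate $\Lambda$. The corresponding rates for the entropy and for the most likely string follow from finite computations with the transition matrix. Our main result, Theorem~\ref{thm:undecidable}, is that no such computation exists for $\Lambda$: it is undecidable whether $\Lambda\ge r$, for a rational $r$ and a strictly positive Markov chain on $\{0,1\}^L$. The width $L$ is part of the input, and the transition probabilities lie in an explicit ring of real numbers in which comparisons are decidable. The core of the proof is a geometric construction in which finitely many translations, confined to a finite union of polytopes, simulate themselves at every scale.

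Much less memory is needed to lose periodicity. Binary chains of order one always have an optimal component of period at most two (Corollary~\ref{cor:orderone}), whereas aperiodicity occurs almost everywhere on an open set of binary chains of order three (Theorem~\ref{thm:sturm}). For finite networks with positive rational factors, we find $\lambda(P)$ exactly on trees, approximate it in polynomial time for fixed treewidth, and prove that its exact computation is NP-hard for treewidth three (Theorems~\ref{thm:tree}--\ref{thm:np}).

\subsection{Related Work}

The number $1-\lambda(P)$ is the mixture index of fit of Rudas, Clogg and Lindsay~\cite{RCL} for the independence model. Pearson and Lladser~\cite{PL} showed that computing it amounts to maximizing convex functions over polyhedra, an observation we use for trees. A combinatorial relative of $\Lambda$ is the independence entropy of a shift space~\cite{LMP}. Couplings are used to bound related quantities in the theory of exact common information~\cite{YT}.

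Sturmian optima are known from the work of Bousch and Mairesse on max-plus systems and the finiteness conjecture~\cite{BM}. Growth rates of products of max-plus matrices lead to undecidable problems when infinite entries are allowed~\cite{DGM}. That result does not apply here, because a strictly positive source gives only finite entries. Likewise, the undecidability of infinite orbits for piecewise affine maps~\cite{BBKPT}, which rests on Hooper's theorem~\cite{Hooper}, uses expanding and contracting maps, while we have only translations. Irrational constants are known to make reachability undecidable for timed automata~\cite{Miller}, but a rate does not depend on any initial state.

We reduce instead from the tiling problem in the hyperbolic plane, shown undecidable by Kari~\cite{Kari} and Margenstern~\cite{Margenstern}. The idea of a system that simulates itself using descriptions of logarithmic length is borrowed from fixed-point tile sets~\cite{DRS}.

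\section{Latent Independent Rates}

For $q\in[0,1]^d$, let $Q_q=\otimes_i Be(q_i)$. For a positive function $W$ on $\{0,1\}^d$, not necessarily of total mass one, define
\[\lambda(W,q):=\max\{\lambda\ge0\mid W\ge\lambda\cdot Q_q\},\qquad \lambda(W):=\max_q\lambda(W,q).\]
A \emph{Markov source} of width $L$ is a stationary Markov chain of finite order on $\{0,1\}^L$, all of whose transition probabilities are positive. We write $P_n$ for the law of its first $n$ steps, regarded as a string of $nL$ bits.

The ratio $P_{n+m}/(P_n\otimes P_m)$ lies between two positive constants, and $\lambda(P\otimes P')=\lambda(P)\lambda(P')$. Hence $\ln\lambda(P_n)$ is additive up to a bounded error, and there is a number $\Lambda$ with
\begin{equation}\label{eq:rate}
\ln\lambda(P_n)=n\ln\Lambda+O(1).
\end{equation}
We call $\Lambda$ the \emph{latent independent rate} of the source. An infinite sequence $q$ \emph{attains the rate} if $\lambda(P_n,q)^{1/n}\to\Lambda$, where $q$ is truncated to its first $nL$ terms.

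\subsection{Alternative Formulations}

Let $\phi(y):=\ln(1+e^y)$ and $\sigma(y):=e^y/(1+e^y)$, and let $H$ denote binary entropy in nats. A function $G$ on $\{0,1\}^d$ is \emph{$K$-Lipschitz} if flipping one bit changes it by at most $K$.

\begin{lemma}\label{lem:basic}
Let $W=e^G$, where $G$ is $K$-Lipschitz. For $y\in\mathbb R^d$ and $q_i=\sigma(y_i)$,
\begin{equation}\label{eq:primal}
\ln\lambda(W,q)=\sum_i\phi(y_i)+\min_x\big[G(x)-y\cdot x\big].
\end{equation}
The weight $\lambda(W)$ is attained at some $y\in[-K,K]^d$. Moreover, for any $q\in[0,1]^d$ and any random string $X$ with mean $q$,
\begin{equation}\label{eq:dual}
\ln\lambda(W,q)\le\sum_iH(q_i)+\mathbb E\,G(X).
\end{equation}
\end{lemma}
\begin{proof}
Identity~\eqref{eq:primal} follows from $\ln Q_q(x)=y\cdot x-\sum_i\phi(y_i)$. For $y_i\ge K$ some minimizer has $x_i=1$, so the right-hand side decreases in $y_i$. For $y_i\le-K$ some minimizer has $x_i=0$, so it increases. Since $\lambda(W,q)$ is continuous in $q$, this proves the second claim. For the third, take expectations in $G(X)\ge\ln\lambda(W,q)+\ln Q_q(X)$.
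\end{proof}

The next bound forces the parameters of a heavy component to choose between two prescribed values. This is how we make components encode discrete objects.

\begin{lemma}\label{lem:two}
Let $W=e^G$, where $G$ is a sum of terms, and suppose the bits are colored with $\chi$ colors so that no term depends on two bits of the same color. Assume $G$ is $K$-Lipschitz with $K\le1/(3\chi)$, and put
\[a_i:=G(\one)-G(\one-e_i),\qquad b_i:=G(e_i)-G(\zero).\]
Given $q\in[0,1]^d$ and $p$ with $|p-1/2|\le K/4$, let $c_i:=b_i$ if $q_i\ge p$, and $c_i:=a_i$ otherwise. Then
\[\ln\lambda(W,q)\le(1-p)G(\zero)+pG(\one)+\sum_i\Big[\phi(c_i)-pc_i-\big(q_i-\sigma(c_i)\big)^2\Big].\]
\end{lemma}
\begin{proof}
We construct $X$ by starting from $\one$ with probability $p$, or from $\zero$ otherwise, and flipping some bits. If $q_i\ge p$, bit $i$ is eligible only when we start from $\zero$, and we set $f_i=(q_i-p)/(1-p)$. If $q_i<p$, it is eligible only when we start from $\one$, and $f_i=(p-q_i)/p$. Draw an independent uniform $U\in\mathbb R/\mathbb Z$, and flip an eligible bit $i$ of color $j$ when $U\in[j/\chi,j/\chi+f_i)$. Then $X$ has mean $q$.

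Call a flip regular if $U\in[j/\chi,(j+1)/\chi)$. The regular flips have one color, so their effects on $G$ add up, each being $b_i$ or $-a_i$. The effect of any further flip exceeds the corresponding value by at most $2K$. Put $s_i=|q_i-\sigma(c_i)|$. Since $|c_i|\le K$, we have $|q_i-p|\le s_i+K/2$. An irregular flip of bit $i$ therefore has probability at most
\[\Big(|q_i-p|-\frac{\min\{p,1-p\}}{\chi}\Big)_+\le\Big(s_i-\frac1{4\chi}\Big)_+\le\chi s_i^2.\]
As $2K\chi\le1$, it follows that
\[\mathbb E\,G(X)\le(1-p)G(\zero)+pG(\one)+\sum_i\big[c_i(q_i-p)+s_i^2\big].\]
Finally, $\phi(c_i)-H(q_i)-c_iq_i$ is the relative entropy of $Be(q_i)$ with respect to $Be(\sigma(c_i))$, which is at least $2s_i^2$ by Pinsker's inequality. Substitute into~\eqref{eq:dual}.
\end{proof}

\subsection{Aperiodic Components}

For a source of width one and order three, let $T(w)$ be the probability of $w_4$ given $w_1w_2w_3$. We can always write
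\begin{equation}\label{eq:gauge}
\ln T(w)=\ln T(0000)+g(w)+\psi(w_2w_3w_4)-\psi(w_1w_2w_3),
\end{equation}
in such a way that, for some numbers $a,b,\rho$,
\begin{equation}\label{eq:normal}
g(w)=\frac{b\,|w|}4\quad\text{if }|w|\le1,\qquad g(w)=\rho-\frac{a\,(4-|w|)}4\quad\text{if }|w|\ge3.
\end{equation}
Indeed, the words of weight one form the cycle $000\to001\to010\to100\to000$, and the values of $\psi$ at its three nonzero states can be chosen to equalize $g$ along it. The words of weight three form a disjoint cycle, which is treated in the same way.

Let $\mathcal U$ be the set of sources having such a representation with
\[a<\rho<b,\qquad \max_w|g(w)|<\frac1{96},\qquad g(w)>\frac b2+(b-a)\ \text{ whenever }|w|=2.\]
Once $\psi(000)$ and $\psi(111)$ are fixed, the representation depends continuously on $T$. Thus $\mathcal U$ is open in the parameter space $(0,1)^8$. By the Perron--Frobenius theorem, every $g$ of the form~\eqref{eq:normal} comes from a source, so example~\eqref{eq:example} shows that $\mathcal U$ is not empty.

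\begin{theorem}\label{thm:sturm}
For a source in $\mathcal U$, let $\alpha:=(\rho-a)/(b-a)$. Then
\[\Lambda=T(0000)\,(1+e^a)^{1-\alpha}(1+e^b)^{\alpha}.\]
The sequence $q_i=\sigma(y_i)$ with $y_i=a+(b-a)\big(\lfloor i\alpha\rfloor-\lfloor(i-1)\alpha\rfloor\big)$ satisfies $\lambda(P_n,q)\ge c\Lambda^n$ for some $c>0$. A periodic sequence attains the rate if and only if $\alpha$ is rational, which happens only on a subset of $\mathcal U$ of Lebesgue measure zero.
\end{theorem}
\begin{proof}
Let $G(x)=\sum_tg(x_t\cdots x_{t+3})$ and $W=e^G$. Up to bounded factors, $P_n=T(0000)^nW$. Put $\Phi=(1-\alpha)\phi(a)+\alpha\phi(b)$.

For the upper bound, apply Lemma~\ref{lem:two} with $\chi=4$, $K=1/12$ and $p=(\phi(b)-\phi(a))/(b-a)$. This $p$ is admissible because it lies between $\sigma(a)$ and $\sigma(b)$. Away from the ends of the string, $a_i=a$ and $b_i=b$. Since $\phi(a)-pa=\phi(b)-pb=\Phi-p\rho$, we obtain
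\begin{equation}\label{eq:rigid}
\ln\lambda(W,q)\le n\Phi-\sum_i\big(q_i-\sigma(c_i)\big)^2+O(1).
\end{equation}

For the lower bound, take the stated $y$. The sum of $y_i-\rho$ over any interval has absolute value less than $b-a$, and $\sum_i\phi(y_i)=n\Phi+O(1)$. Up to a bounded error, $G(x)-y\cdot x$ is the sum over the windows $w=x_t\cdots x_{t+3}$ of
\[g(w)-\frac14\sum_{j=0}^3y_{t+j}x_{t+j}.\]
This term is nonnegative if $|w|\le1$, exceeds $b-a$ if $|w|=2$, and is at least $\frac14\sum_j(\rho-y_{t+j})$ if $|w|\ge3$. A maximal run of windows of the last kind contributes at least $-(b-a)$. Unless it begins the string, it is immediately preceded by a window of weight two. Hence $G(x)-y\cdot x\ge-O(1)$, and~\eqref{eq:primal} gives $\ln\lambda(W,q)\ge n\Phi-O(1)$.

This sequence is periodic when $\alpha$ is rational. Conversely, suppose that a periodic $q$ attains the rate. By~\eqref{eq:rigid}, all its terms belong to $\{\sigma(a),\sigma(b)\}$. Let $\alpha'\in\mathbb Q$ be the frequency of $\sigma(b)$. Taking $x=\zero$ and $x=\one$ in~\eqref{eq:primal} gives
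\[\Phi\le\Phi+(b-a)\big[p(\alpha'-\alpha)-(\alpha'-\alpha)_+\big].\]
Since $0<p<1$, this forces $\alpha=\alpha'$. Finally, for each rational $t$, the function $\rho-a-t(b-a)$ is analytic on $(0,1)^8$ and not identically zero, so its zero set is null.
\end{proof}

\begin{corollary}
Some binary source of order three with rational transition probabilities has a transcendental latent independent rate.
\end{corollary}
\begin{proof}
By~\eqref{eq:gauge},
\[e^\rho=\frac{T(1111)}{T(0000)},\qquad e^b=\prod_{|w|=1}\frac{T(w)}{T(0000)},\qquad e^{-a}=\prod_{|w|=3}\frac{T(w)}{T(1111)}.\]
Adjusting $T(1111)$, $T(0100)$ and $T(1011)$, we realize every rational triple $(e^\rho,e^b,e^a)$ in some open set by a rational source in $\mathcal U$. Fix multiplicatively independent rational values of $e^{\rho-a}$ and $e^{b-a}$, so that $\alpha$ is irrational. As $e^a$ varies, $\beta=(1+e^b)/(1+e^a)$ takes all rational values in an interval. Choose three multiplicatively independent ones. By the six exponentials theorem~\cite{Lang}, the three numbers $\beta^\alpha$ cannot all be algebraic, and $\Lambda$ is a rational multiple of $\beta^\alpha$.
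\end{proof}

\subsection{Geometric Insights}

In the proof of Theorem~\ref{thm:sturm}, the partial sums of $y_i-\rho$ perform a walk with two possible steps that never leaves a bounded interval. We now replace the interval by a union of polytopes. We first show that the existence of an infinite walk is undecidable, and then encode the walks by independent components.

Let $\mathcal T$ be a finite set of tiles, with relations $\mathsf H,\mathsf V_0,\mathsf V_1\subseteq\mathcal T^2$. A \emph{tiling} is a map $\tau:\mathbb N\times\mathbb Z\to\mathcal T$ such that, for all $j$ and $i$,
\[\big(\tau(j,i-1),\tau(j,i)\big)\in\mathsf H,\qquad\big(\tau(j,i),\tau(j+1,\lfloor i/2\rfloor)\big)\in\mathsf V_{i\bmod2}.\]
By compactness, a tiling exists if and only if each triangle $\{(j,i)\mid 0\le j\le n,\ 0\le i<2^{n-j}\}$ can be tiled. Kari~\cite{Kari} proved that \emph{it is undecidable whether a tiling exists}. (His tiles are pentagons with colored edges, each having two lateral neighbors, one above and two below.)

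The idea of our construction is as follows. A position resembles an expansion $p_0+\xi p_1+\xi^2p_2+\cdots$, where $\xi$ is small and each $p_j$ records the state of a copy of one finite machine. A full round of one copy produces a single step of the next. The allowed region is a union of cones, which inspect the first active copy regardless of its scale. Between rounds, a copy must remember some tiles without obstructing the inspection of later copies. It stores them in one of two blocks of coordinates, and each cone ignores one of these blocks.

\smallskip\noindent\emph{Parameters.}
Let $\xi$ be a fixed, sufficiently high power of $\sqrt2-1$. We write $\approx$ for equality up to $O(\xi)$ in each coordinate, with an absolute implied constant. Each of $\pm\xi$ and $\pm\sqrt2\,\xi$ is a sum of at most $N_0$ terms $\pm1,\pm\sqrt2$, for some constant $N_0$. Order each sum so that its partial sums stay in $[-2,2]$, by taking a term of sign opposite to the current sum whenever possible.

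For an integer $m$, put $k=1+6m$, and let $N=2^h$ be the least power of two exceeding $k+N_0$. The coordinates of $\mathbb R^k$ consist of one coordinate $u$ and six blocks $A_0,A_1,B,C,M_0,M_1$ of length $m$. Subscripts of blocks are read modulo two.

In a tiling of $h+1$ consecutive rows, the \emph{column} over $i$ is $\kappa_i=(\tau(j,\lfloor i/2^j\rfloor))_{j=0}^h$. The tiling rules translate into relations $R_1,\ldots,R_N$ on $\mathcal T^{h+1}$: a sequence $(\kappa_i)$ consists of the columns of such a tiling exactly when $(\kappa_{i-1},\kappa_i)\in R_t$ for $i\equiv t-1\pmod N$.

\smallskip\noindent\emph{Steps.}
A \emph{label} is a tuple $\ell=(t,\kappa,\kappa',b,\nu)$ with \emph{phase} $t\in\{1,\ldots,N\}$, columns $(\kappa,\kappa')\in R_t$, a bit $b$, and a \emph{drift}
\[\nu\in\{0\}\cup\{\pm e_i,\pm\sqrt2\,e_i\mid1\le i\le k\},\qquad\nu=0\text{ if }t=N.\]
Its \emph{tile} is the bottom entry of $\kappa'$. For fixed $\mathcal T$, the number of labels is polynomial in $m$. We may therefore choose $m$ so large that the labels and the pairs $(t,\kappa)$ have distinct codes $\code\ell,\code{t,\kappa}\in\{0,1\}^m$, all with the same positive number of ones.

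A \emph{step} with label $\ell$ is a vector $\delta+\xi\nu$, where $\delta\in\{0,\pm1\}^k$ is as follows. A star leaves the block unrestricted.
\[
\begin{array}{c|ccccccc}
&u&A_t&A_{t+1}&B&C&M_b&M_{b+1}\\\hline
t=1&1&\code\ell&*&*&\code{1,\kappa'}&-\code{N,\kappa}&0\\
1<t<N&0&\code\ell&*&0&\code{t,\kappa'}-\code{t-1,\kappa}&0&0\\
t=N&-1&*&*&*&-\code{N-1,\kappa}&\code{N,\kappa'}&0
\end{array}
\]
A \emph{walk} is a sequence in $\mathbb R^k$ whose increments are steps, each given with a label.

\smallskip\noindent\emph{Cones.}
A label $\ell$ of phase $t<N$ \emph{serves} a label $\ell^*$ with drift $\nu^*$ if the top entry of $\kappa'$ is the tile of $\ell^*$, and:
\begin{itemize}
\item when $t\le k$, we have $\nu=s\,e_t$, where $s$ is a value that $\ell^*$ allows in coordinate $t$ of $\delta$;
\item when $t>k$, the drift $\nu$ is term number $t-k$ in the fixed sum representing $\xi\nu^*$, padded with zeros.
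\end{itemize}
If labels of phases $1,\ldots,N-1$ all serve $\ell^*$, their drifts add up to a step with label $\ell^*$, and the partial sums have sup-norm at most $3$. Every step with label $\ell^*$ is the sum of such a sequence of drifts.

When $\ell$ serves $\ell^*$, the \emph{state} $p(\ell,\ell^*)\in\{0,1\}^k$ has
\[u=1,\quad A_t=\code\ell,\quad B=\code{\ell^*},\quad C=\code{t,\kappa'},\]
and zeros elsewhere. The cone of this state $p$ consists of the points $x$ with $u\ge0$ and
\[|x_i-u\,p_i|\le11\xi u\quad\text{for every coordinate $i$ outside }M_t,\]
where $u$ is the first coordinate of $x$. Let $\mathcal K_b$ be the union of these cones over $t\equiv b\pmod2$, and let $\mathcal K=\mathcal K_0\cup\mathcal K_1$. The set $\mathcal K_b$ is invariant under positive scaling and under adding vectors supported on $M_b$.

\begin{lemma}\label{lem:complete}
If a tiling exists, then $\mathcal K\cap[-2,2]^k$ contains arbitrarily long walks.
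\end{lemma}
\begin{proof}
Fix $J$. For $j=J,J-1,\ldots,0$ we construct a walk in $[-2,2]^k$ with $N^{J-j}$ steps, whose tiles are $\tau(hj,0),\tau(hj,1),\ldots$, and whose positions lie in $\mathcal K$, except possibly the last. For $j=J$, take one step from the origin with the required tile.

Suppose that $(x_i^*)$ is the walk for $j+1$, with labels $\ell_i^*$. Choose $b_i$ with $x_i^*\in\mathcal K_{b_i}$, arbitrarily for the last position. Let $\kappa_n$ be the columns of rows $hj,\ldots,hj+h$, and let $o_i$ equal $\code{N,\kappa_{Ni-1}}$ on $M_{b_i}$ and zero elsewhere. Replace step $i$ by $N$ steps with labels
\[\ell_t=(t,\kappa_{Ni+t-2},\kappa_{Ni+t-1},b,\nu_t),\]
where $b=b_i$ for $t<N$ and $b=b_{i+1}$ for $t=N$. Choose the drifts so that $\ell_1,\ldots,\ell_{N-1}$ serve $\ell_i^*$ and $\sum_t\nu_t=x^*_{i+1}-x_i^*$. The new positions are
\[o_i+\xi x_i^*,\qquad p(\ell_t,\ell_i^*)+\xi(x_i^*+\nu_1+\cdots+\nu_t)\quad(1\le t<N),\qquad o_{i+1}+\xi x^*_{i+1}.\]
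Their increments agree with the table. The first position lies in $\mathcal K_{b_i}$ by invariance. Each intermediate one is within $5\xi$ of its state, and so lies in the cone of that state, because $10\xi\le11\xi(1-5\xi)$. All of them lie in $[-2,2]^k$.
\end{proof}

\begin{lemma}\label{lem:sound}
If $\mathcal K\cap\{u\le40\}$ contains an infinite walk, then a tiling exists.
\end{lemma}
\begin{proof}
For each position $x_n$, choose a state $p_n$ whose cone contains it. Outside $M_0$ and $M_1$ we have $x_n\approx u_np_n$. We show that the walk splits into rounds, and that the rounds are the steps of another walk satisfying the same hypothesis.

\emph{Single steps.} Let the step from $x_n$ to $x_{n+1}$ have label $\ell=(t,\kappa,\kappa',b,\nu)$. If $t<N$, then $u_{n+1}p_{n+1}\approx u_np_n+\code\ell$ on $A_t$. Thus $p_{n+1}$ has a one wherever $\code\ell$ does. Since codes have equal weight, $p_{n+1}=p(\ell,\ell^*)$ for some $\ell^*$.

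If $1<t<N$, then $u_{n+1}\approx u_n$, and the same relation forces $u_n\approx1$. Consequently $p_{n+1}-p_n=\delta$ exactly, outside $M_0$ and $M_1$. In particular, block $B$ is unchanged, and $p_n$ equals $\code{t-1,\kappa}$ on $C$. The last conclusion also holds for $t=N$, because then $u_np_n\approx u_{n+1}p_{n+1}+\code{N-1,\kappa}$ on $C$.

\emph{Rounds.} It follows that a step of phase $t<N$ is succeeded by one of phase $t+1$ or $1$. In the second case $u$ becomes at least $2-O(\xi)$. This excludes phase $2$, so phase $1$ would repeat forever, contradicting $u\le40$. Not all steps have phase $N$, since $u\ge0$. After phases $N-1$ and $N$ we have $u\approx0$, and only phase $1$ is possible. Hence, after discarding an initial segment, the walk consists of \emph{rounds} with phases $1,\ldots,N$. Within a round, consecutive labels agree on their common column, and the first $N-1$ labels serve one label $\ell^*$.

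Between the first and last steps of a round, $M_0$ and $M_1$ change only through the drifts, hence by $O(\xi)$. The cones force one of these blocks to be $\approx0$ after the first step, and the other after the second. So both are $\approx0$ throughout the interior of the round. The position $x$ between two rounds therefore satisfies $x\approx o$, where $o$ is a code $\code{N,\kappa}$ on a block $M_b$ and is zero elsewhere. The pair $(\kappa,b)$ can be read from either of the two adjacent steps, so columns also agree across rounds. We obtain a tiling of $h+1$ half-infinite rows. Its bottom row lists the tiles of the steps, and its top row lists the tiles of the labels $\ell^*$.

\emph{Rescaling.} At each position between rounds, put $x^*=(x-o)/\xi$. Since $u\approx0$ while block $M_b$ is not small, $x$ must belong to $\mathcal K_b$. Therefore $x^*\in\mathcal K_b$. Over one round, the change of $x-o$ is an integer vector plus $\xi\sum_t\nu_t$. This change is $\approx0$, so the integer vector vanishes. Thus $x^*$ changes by $\sum_t\nu_t$, a step with label $\ell^*$.

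It remains to bound the first coordinate $u^*$ of $x^*$. Choose a coordinate $i$ of $A_1$ that the first step of the round sets to one. The second step resets it to zero. At these two times $u\approx1$, and the accumulated drift is at most $3$ in each coordinate. The two cone inequalities give
\[|x_i^*-u^*|\le12+6,\qquad|x_i^*|\le12+3.\]
Hence $u^*\le33$, and the points $x^*$ form an infinite walk in $\mathcal K\cap\{u\le40\}$.

Each repetition of this argument adds $h$ rows on top of the previous ones. Triangles of every size can therefore be tiled.
\end{proof}

A compact set that contains arbitrarily long walks contains an infinite one, by a diagonal argument. So the two lemmas and Kari's theorem give the following.

\begin{corollary}\label{cor:walk}
It is undecidable, given $k$, a finite set $V\subset\mathbb Z[\sqrt2]^k$, and finitely many polytopes in $[-2,2]^k$ defined over $\mathbb Q(\sqrt2)$, whether the union of the polytopes contains an infinite sequence with increments in $V$.
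\end{corollary}

Next we remove the positions from the problem. Given matrices $D_e$ indexed by the letters $e$ of an alphabet, the \emph{cost} of a path of indices $F_0,\ldots,F_n$ along a word $e_1\cdots e_n$ is $\sum_tD_{e_t}(F_{t-1},F_t)$.

\begin{lemma}\label{lem:game}
From an instance of the problem in Corollary~\ref{cor:walk} one can compute a finite alphabet $E$, a finite set $\mathcal F\ni0$, matrices $D_e\in\mathbb Q(\sqrt2)^{\mathcal F\times\mathcal F}$, and a number $\Gamma$, such that:
\begin{enumerate}
\item If an infinite walk exists, there is an infinite word such that every path along any of its factors costs at least $-\Gamma$.
\item Otherwise, there is $n_0$ such that every word of length $n_0$ has a path from $0$ to $0$ of negative cost.
\end{enumerate}
\end{lemma}
\begin{proof}
We may assume that $V$ and the list of polytopes are nonempty, as is each polytope. Let $f_1,\ldots,f_R$ be the linear forms in their defining inequalities. Fix finitely many generators $\mu$, over $\mathbb Q(\sqrt2)$, of the cone $\{\mu\ge0\mid\sum_j\mu_jf_j=0\}$. Let $\mathcal F$ consist of all subsums of the corresponding sums $\sum_j\mu_jf_j$. A letter is a pair $(\Pi,v)$ formed by a polytope and a step, and
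\[D_{(\Pi,v)}(F,F'):=\max_{x\in\Pi}\big[F'(x+v)-F(x)\big].\]
Along the word of an infinite walk, evaluating at the actual positions gives a telescoping lower bound. This proves (1), with $\Gamma$ twice the largest value of $|F|$ for $F\in\mathcal F$ on $[-2,2]^k$.

If there is no infinite walk, compactness gives $n_0$ such that no word $(\Pi_t,v_t)_{t\le n_0}$ is realized by a walk. Fix such a word and write $s_t=v_1+\cdots+v_t$. The system
\[f_j(x)\le\beta_j:=\min_{t\le n_0}\Big[\max_{\Pi_t}f_j-f_j(s_{t-1})\Big],\qquad 1\le j\le R,\]
has no solution. By Farkas' lemma, some generator $\mu$ has $\sum_j\mu_j\beta_j<0$. Let $t_j$ attain the minimum defining $\beta_j$, and put $F_t=\sum_{j:\,t_j\le t}\mu_jf_j$. This path starts and ends at $0$. Its cost is at most
\[\sum_j\mu_j\Big[\max_{\Pi_{t_j}}f_j+f_j(s_{n_0}-s_{t_j-1})\Big]=\sum_j\mu_j\beta_j<0.\qedhere\]
\end{proof}

Let $\mathcal R$ be the ring of finite rational linear combinations of the numbers $e^\gamma$, with $\gamma\in\mathbb Q(\sqrt2)$. By the Lindemann--Weierstrass theorem~\cite{Lang}, these exponentials are linearly independent over $\mathbb Q$, so equality and order in $\mathcal R$ are decidable. For example, for a source with transition probabilities in $\mathcal R$, the decay rate of the probability of the most likely string can be compared with a rational number by examining finitely many cycles. Our main result is that this fails for $\Lambda$.

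\begin{theorem}\label{thm:undecidable}
No algorithm decides, given $L$, a strictly positive transition matrix $T$ on $\{0,1\}^L$ with entries in $\mathcal R$, and a rational number $r$, whether the associated Markov source has $\Lambda\ge r$. For any fixed $\varepsilon>0$, this remains true when all entries of $2^LT$ lie in $[1-\varepsilon,1+\varepsilon]$.
\end{theorem}
\begin{proof}
\emph{The source.} Take the matrices of Lemma~\ref{lem:game}. A block of $L$ bits consists of a data word $z\in\{0,1\}^{2s}$ and a tag. The first half of $z$ determines a letter $e(z)$ through a fixed surjection onto $E$. Thus every letter is represented by a data word with exactly $s$ ones. A tag is \emph{low} if it has at most one $1$, and \emph{high} if it has at most one $0$. Assign a further tag to each $F\in\mathcal F$, and make tags long enough that at least half of them remain unused.

Choose a small $\theta>0$ with $e^{\theta/2}$ rational, and put $J=(2s+1)\theta$. Multiply the matrices $D_e$ and $\Gamma$ by a positive rational so that $|D_e(F,F')|\le\theta/2$ and $\Gamma\le\theta$. The energy of a transition into a block with data word $z$ is
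\[
g=\begin{cases}
\theta|z|&\text{if both tags are low},\\
\theta(2s-|z|)&\text{if both tags are high},\\
s\theta+D_{e(z)}(F,F')&\text{if the tags are $F$ and $F'$, in this order}.
\end{cases}
\]
These values lie in $[0,J]$. Call all other transitions \emph{spare}. In each row, give the spare transitions the common energy that makes the row average of $e^g$ equal to $e^J$. At least half of the row is spare, so this energy lies in $[J,2J]$. The matrix $T=2^{-L}e^{g-J}$ is stochastic, has entries in $\mathcal R$, and satisfies $e^{-J}\le2^LT\le e^J$. Take $\theta$ so small that $e^J\le1+\varepsilon$ and $4J\le1/(6L)$, and define the rational number
\[r:=e^{-J}\cosh(\theta/2)^{2s}.\]

\emph{An upper bound.} Let $G$ be the sum of the energies along $n$ blocks. Up to bounded factors, $P_n$ equals $W_n:=(2^Le^J)^{-n}e^G$. We have $G(\zero)=G(\one)=0$. The data bits after the first block have $b_i=-a_i=\theta$, and all other bits have $a_i=b_i=0$. Lemma~\ref{lem:two}, with $\chi=2L$, $K=4J$ and $p=1/2$, yields
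\begin{equation}\label{eq:upper}
\ln\lambda(W_n,q)\le n\ln r-\sum_i\big(q_i-\sigma(c_i)\big)^2+O(1).
\end{equation}
In particular, $\Lambda\le r$.

Call $y$ \emph{digital} if $y_i\in\{a_i,b_i\}$ for every $i$. Its positive entries specify data words $z_2^*,\ldots,z_n^*$. Since $\phi(y_i)=\ln(2\cosh(y_i/2))+y_i/2$, identity~\eqref{eq:primal} becomes
\begin{equation}\label{eq:digital}
\ln\lambda(W_n,\sigma(y))=n\ln r+O(1)+\min_x\sum_{t=2}^n\big[g_t-s\theta+\theta\|z_t-z_t^*\|_1\big],
\end{equation}
where $g_t$ and $z_t$ are the energies and data words of $x$.

\emph{If an infinite walk exists,} let the $z_t^*$ have weight $s$ and spell the word in Lemma~\ref{lem:game}(1). A summand in~\eqref{eq:digital} is nonnegative when both tags are low or both are high. It is at least $\Gamma$ for a spare transition. For tags $F,F'$ it is at least $D_{e(z_t^*)}(F,F')$, because changing the letter gains at most $\theta$ and adds at least $\theta$ to the distance term. A maximal run of transitions of this last kind thus contributes at least $-\Gamma$. Unless it begins the string, it is preceded by a spare transition. The minimum is therefore at least $-\Gamma$, and $\Lambda=r$.

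\emph{If no infinite walk exists,} consider any digital $y$. Choose $z_t=z_t^*$, and let the tags follow the negative paths of Lemma~\ref{lem:game}(2) on successive intervals of length $n_0$. There are finitely many words of that length, so for some $\eta>0$ and all digital $y$,
\begin{equation}\label{eq:gap}
\ln\lambda(W_n,\sigma(y))\le n(\ln r-\eta)+O(1).
\end{equation}
Suppose that $\Lambda=r$. By Lemma~\ref{lem:basic}, an optimal $y$ may be taken in $[-4J,4J]^{nL}$. By~\eqref{eq:rate} and~\eqref{eq:upper}, it lies within Euclidean distance $O(1)$, hence within $\ell_1$-distance $O(\sqrt n)$, of the digital vector $(c_i)$. The right-hand side of~\eqref{eq:primal} is $2$-Lipschitz in the $\ell_1$-norm. This contradicts~\eqref{eq:gap} for large $n$, so $\Lambda<r$.

Hence $\Lambda\ge r$ exactly when an infinite walk exists, and Corollary~\ref{cor:walk} completes the proof.
\end{proof}

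\section{Algorithms for $\lambda(P)$}

We now consider finite binary Markov networks $P=W/Z$, where $W$ is a product of positive factors and $Z$ is its total mass, so that $\lambda(P)=\lambda(W)/Z$.

A positive $2\times2$ matrix has two diagonals. A \emph{reduction} of the matrix is obtained by lowering one entry on the diagonal with the larger product until the determinant vanishes. There are two reductions, which coincide if the matrix already has rank one.

\begin{theorem}\label{thm:tree}
Suppose that $W$ has one positive factor for each edge of a tree on $d\ge2$ vertices, with any vertex factors absorbed into them. Then $\lambda(W)$ is the largest total mass obtained by replacing each factor with one of its reductions. On trees of bounded degree, $\lambda(P)$ can be computed in $O(d)$ arithmetic operations.
\end{theorem}
\begin{proof}
Any choice of reductions gives a product measure below $W$. Conversely, write $\ln W=\sum_eg_e$, and let $f=c+y\cdot x$ be an affine function below it. For an edge $e$ joining a leaf $j$ to a vertex $i$, put
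\[f_e(x_i,x_j)=y_jx_j+\min_{z\in\{0,1\}}\big[g_e(x_i,z)-y_jz\big].\]
This function is affine and at most $g_e$. Moreover, $f-f_e$ does not depend on $x_j$ and is at most $\sum_{e'\ne e}g_{e'}$. By induction, $f=\sum_ef_e$ with affine functions $f_e\le g_e$.

The mass $\sum_xe^{f(x)}$ is convex and monotone in each $f_e$. The affine minorants of $g_e$ form a pointed polyhedron whose recession cone consists of nonpositive functions. So each $f_e$ can be moved to a vertex without decreasing the mass. A vertex agrees with $g_e$ at three of the four points, and is therefore the logarithm of a reduction.

After writing each reduction as an outer product, the total mass is a product of one term per vertex, depending only on the choices at its incident edges. Dynamic programming from the leaves maximizes this product, and similarly computes $Z$.
\end{proof}

\begin{corollary}\label{cor:orderone}
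If the transition matrix of a binary source of order one has reductions $T_1$ and $T_2$, then
\[\Lambda=\max\Big\{\operatorname{tr}T_1,\ \operatorname{tr}T_2,\ \sqrt{\operatorname{tr}(T_1T_2)}\Big\},\]
and a sequence of period at most two attains the rate.
\end{corollary}
\begin{proof}
Write $T_i=u_iv_i^{\top}$. Up to bounded factors, the choices $i_1,i_2,\ldots$ give mass $\prod_tv_{i_t}^{\top}u_{i_{t+1}}$. The best growth rate is the largest geometric mean along a simple cycle on $\{1,2\}$.
\end{proof}

Beyond trees, the weight can still be approximated efficiently.

\begin{theorem}\label{thm:fptas}
For binary Markov networks of fixed treewidth with positive rational factors, $\lambda(P)$ can be approximated within a factor $1+\varepsilon$ in time polynomial in the input length and $1/\varepsilon$.
\end{theorem}
\begin{proof}
Write $\ln W=\sum_{j=1}^mg_j$. The number $B=1+\sum_j\max|g_j|$ is at most linear in the input length, and Lemma~\ref{lem:basic} lets us restrict $y$ to $[-2B,2B]^d$. Rounding $y$ and the entries of each $g_j$ to multiples of $\delta$ changes~\eqref{eq:primal} by at most $(m+2d)\delta$. Take $\delta$ to be a small multiple of $\varepsilon/(m+2d)$, where we may assume $\varepsilon\le1$.

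For a given $y$, the minimum in~\eqref{eq:primal} is found by variable elimination~\cite{KF}. This is a tree of operations, each of which either adds two tables, or subtracts $y_ix_i$ from a table and minimizes over $x_i$. For treewidth $w$, a table has at most $2^{w+1}$ entries, each a multiple of $\delta$ of size $O(dB)$. So only polynomially many tables can occur as $y$ varies. Each $y_i$ enters only one operation. At every node, it therefore suffices to record the attainable tables, each with the largest sum of $\phi(y_i)$ over the variables already eliminated. The records at the root give the optimum. Ordinary variable elimination gives $Z$.
\end{proof}

\begin{theorem}\label{thm:np}
Deciding whether $\lambda(P)\ge r$, for rational $r$, is NP-hard for networks with positive rational factors on four consecutive bits, and hence for treewidth three.
\end{theorem}
\begin{proof}
By Schaefer's theorem~\cite{Schaefer}, it is NP-hard to decide whether $n$ variables can be given signs so that each of $m$ given quadruples $S_j$ sums to zero. (Variables are counted with multiplicity.) Choose distinct primes $\pi_j>384m$ of polynomial size. The numbers $\ln(1+1/\pi_j)$ are linearly independent over $\mathbb Q$, as one sees by considering the largest prime in a relation. Put
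\[\theta_i=2\sum_{j:\,i\in S_j}\ln(1+1/\pi_j),\qquad\Theta=\sum_i\theta_i\le\frac1{48}.\]
The instance has a solution if and only if $\sum_i\pm\theta_i=0$ for some signs.

Use $n+3$ bits, with $\theta_i=0$ for $i>n$. Give the window $w=x_t\cdots x_{t+3}$ energy $\theta_tx_t$ if $|w|\le1$, energy $\Theta$ if $|w|=2$, and energy $\theta_t(1-x_t)$ if $|w|\ge3$. Let $G$ be the total energy and $W=e^G$. By Lemma~\ref{lem:two} with $\chi=4$ and $p=1/2$,
\[\lambda(W)\le\prod_i2\cosh(\theta_i/2),\]
and equality requires $y_i=\pm\theta_i$ for all $i$. Testing $x=\zero$ and $x=\one$ in~\eqref{eq:primal} shows that it also requires $\sum_iy_i=0$.

Conversely, these two conditions imply $G(x)\ge y\cdot x$ for all $x$, and hence equality. Indeed, if some window has weight two then $G(x)\ge\Theta$. Otherwise $G(x)$ equals $\theta\cdot x$ or $\theta\cdot(\one-x)$. The threshold $r=Z^{-1}\prod_i2\cosh(\theta_i/2)$ is rational and computable in polynomial time.
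\end{proof}

The error in~\eqref{eq:rate} can be bounded from the transition probabilities, so $\Lambda$ can be approximated to any accuracy even for the sources in Theorem~\ref{thm:undecidable}. What is undecidable is the exact comparison. Our proof uses the self-similarity of $\mathbb Z[\sqrt2]$ and an unbounded width. It does not settle the problem for rational transition probabilities or for fixed width. We also do not know whether a binary source of order two can fail to have a periodic sequence attaining its rate.

\section{Proof of Concept}

Pearson and Lladser~\cite{PL} model two patients by vertex factors $(2,1)$ and the edge factor $\left(\begin{smallmatrix}10&1\\1&10\end{smallmatrix}\right)$. Extend this model to a row of $d$ patients. In Theorem~\ref{thm:tree}, the term at every vertex is largest when each edge has its $(1,1)$ entry lowered to $0.1$. This gives
\[\lambda(P)=\frac{44.1\cdot20.1^{\,d-2}}{Z_d},\qquad Z_1=3,\quad Z_2=54,\quad Z_d=30Z_{d-1}-198Z_{d-2}.\]
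For $d=2$ we recover their value $0.817$. For $d=100$ the weight is still about $0.578$.

Next, take the binary chain that changes its symbol with probability $2/3$. Both reductions have trace $2/3$, whereas $\operatorname{tr}(T_1T_2)=25/36$. So $\Lambda=5/6$, and the rate is attained by alternating $Be(1/5)$ and $Be(4/5)$, although every marginal of the source is a fair coin.

Finally, example~\eqref{eq:example} has $b=-a=0.002$. Its words of weight two have energy $0.006$, which lies between $b/2+(b-a)=0.005$ and $1/96$. Up to bounded factors it is therefore a source in $\mathcal U$, with $\alpha=(\sqrt5-1)/2$. Theorem~\ref{thm:sturm} gives the Fibonacci component described in the introduction and excludes every periodic one.

\end{document}
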